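# Asynchronous iterations with flexible communication: a fixed inner tolerance under a Harnack condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an asynchronous inner/outer iteration, each processor evaluates its part of a contracting operator only approximately. For general inner solvers, the known convergence results require a relative inner tolerance of order $1-\alpha$, where $\alpha$ is the outer contraction factor. We let each processor communicate a running average of its inner results, while its inner iteration continues from the last result itself. If the operator satisfies a condition of Harnack type, a tolerance which does not involve $\alpha$ then gives convergence for any inner solver and for unbounded delays. The condition is also necessary if a time-invariant linear averaging rule is to preserve the contraction bound.

We verify the condition for smooth maximum norm contractions in which all entries of a block depend comparably on each variable. This includes M-matrices with irreducible diagonal blocks. We also verify it for an overlapping Schwarz method for scalar semilinear elliptic problems on a cube, with Lipschitz coefficients, a monotone Lipschitz nonlinearity, box subdomains of fixed relative overlap and sufficiently fine Lagrange finite elements. There, one tolerance in the energy norm serves for all such meshes and any number $N$ of subdomains per direction. Without averaging, a tolerance can guarantee convergence only if it is $O(N^{-2})$.

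*MSC:* 65Y05; 65H10; 65N55

*Keywords:* Asynchronous iterations; Flexible communication; Inner/outer iterations; Harnack inequality; Schwarz methods

## 1. Introduction

Asynchronous iterations allow the processors of a parallel computer to work with whatever data have reached them. In most applications a processor is responsible for a large block of unknowns, and it updates this block by running an inner iteration on a local problem. One must then decide when the inner iteration is accurate enough. Ideally this decision would be local too. A tolerance which is adequate for a subdomain should remain adequate when more subdomains are added far away.

For the general theory of asynchronous iterations we refer to [1,2,7,13]. Flexible communication, in which intermediate results of the inner iterations may be used by other processors, was introduced in [10,21] in a partial ordering context. El Baz, Frommer and Spiteri [9] carried it over to contracting operators. Their general theorem assumes that all communicated values satisfy a norm constraint which involves the unknown solution. The same assumption is made in the more recent paper [8].

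Two ways of controlling the inner iteration are known. The first requires it to respect an order structure, as weak regular splittings of M-matrices and H-splittings do [9,11,12]. Any number of inner steps is then allowed, but Krylov and multigrid methods are in general excluded. The second treats the inner error as a perturbation. If the outer operator contracts by $\alpha$ and the inner iteration reduces its error by $\eta$, this leads to

$$\eta(1+\alpha)+\alpha<1,\tag{1}$$

see [9, Lemma 1] and, for linear systems, [11]. The solver is now arbitrary, but the tolerance tends to zero as $\alpha\to1$. For a one-level Schwarz method with $N$ subdomains per direction, $1-\alpha$ is typically of order $N^{-2}$, so (1) asks for about $\log N$ multigrid cycles per update. For synchronous methods and symmetric positive definite problems, energy arguments avoid such restrictions [6,24]. They do not cover arbitrary delays. In the experiments of [16], for instance, direct subdomain solvers were chosen to exclude the effects of inexact solves.

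In this paper we remove the dependence on $\alpha$ for a large class of operators. We use a freedom which the flexible model offers: the value that a processor communicates need not be the value from which it continues. Our processors communicate a running average and continue from the unaveraged result. The results are as follows.

- Under a Harnack condition with constant $\gamma$, any tolerance $\eta\le 2\gamma/(3+4\gamma)$ gives convergence, with factor $(1+\alpha)/2$ per two macro-iterations (Theorem 1). Every intermediate result which meets the tolerance may be used.
- The condition is necessary if a time-invariant linear averaging rule is to preserve the contraction bound. Ordinary under-relaxation is no substitute, whatever its parameter (Theorem 2).
- The condition holds with a local constant for a class of smooth contractions which includes block Jacobi operators of M-matrices with irreducible diagonal blocks (Theorem 3 and Corollary 1).
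- For the elliptic model problem described in the abstract, the tolerance can be chosen independently of the mesh size and of $N$. The unaveraged method needs a tolerance $O(N^{-2})$ in the worst case (Theorem 4).

For a linearly convergent inner solver, the saving over (1) is a factor of order $\log(1/(1-\alpha))$ in the inner work, up to constants which we have not optimized.

Several of our tools are classical. The use of cones which are mapped strictly into themselves goes back at least to Birkhoff [3], and the analysis of Schwarz methods by the maximum principle is developed in [20]. The restricted additive Schwarz method is due to Cai and Sarkis [5] and was analysed for M-matrices in [14]. We compare it with its continuous counterpart, as was done for Helmholtz problems in [17], using the technique of Nitsche and Schatz [22]. For discrete Harnack inequalities see [19].

Section 2 describes the models and Section 3 contains the convergence theory. Sections 4 and 5 treat systems of equations and Schwarz methods.

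## 2. Computational and mathematical models

Let $X=X_1\times\dots\times X_b$ be a product of finite-dimensional real spaces, and let $H:X\to X$ have a fixed point $x^*$. Processor $P_i$ is in charge of the component $H_i$.

Each $X_i$ carries a norm $|\cdot|_i$, in which the inner error is measured, and a seminorm $\|\cdot\|_i$, in which $H$ contracts. We put $\|x\|=\max_i\|x_i\|_i$, any weights being included in $\|\cdot\|_i$. Seminorms which are not norms occur only in Section 5.

In the usual flexible scheme, $P_i$ holds a vector $z_i$ and offers its inner iterates to the other processors. One pass through the outer loop is called a *sweep*.

**Algorithm 1.** (Flexible communication, pseudocode for processor $P_i$)

```
repeat until convergence
  for j = 1, ..., b
    read x̃_j from processor P_j
  start the inner iteration for H_i(x̃) at z_i
  repeat until precise enough
    compute a new approximation ż_i and offer it
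  set z_i = ż_i
```

We call $\dot z_i$ *precise enough* if

$$|\dot z_i-H_i(\tilde x)|_i\le\eta\,|z_i-H_i(\tilde x)|_i .\tag{2}$$

A contracting inner iteration achieves this in a fixed number of steps. If the local problem is linear and $|\cdot|_i$ is a residual norm, (2) is the usual relative residual test. Nothing else is assumed about the inner solver. It may be nonlinear and may change from sweep to sweep.

The scheme which we propose needs one more vector $y_i$. Initially $y_i=z_i=x_i^0$.

**Algorithm 2.** (Flexible communication of averages, pseudocode for processor $P_i$)

```
repeat until convergence
  for j = 1, ..., b
    read x̃_j from processor P_j
  start the inner iteration for H_i(x̃) at z_i
  repeat, stopping at any ż_i which is precise enough
    compute a new approximation ż_i
    if ż_i is precise enough, offer (y_i + ż_i)/2
  set y_i = (y_i + ż_i)/2 and z_i = ż_i
```

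**Remark 1.** If the inner iteration were started at $y_i$, this would be under-relaxation with parameter $1/2$. Theorem 2 shows that the difference is essential.

Let $p$ be the vector read in the preceding sweep. Then (2) implies

$$|\dot z_i-H_i(\tilde x)|_i\le\eta\big(|z_i-H_i(p)|_i+\rho_i(\tilde x,p)\big)\tag{3}$$

with

$$\rho_i(x,x')=|H_i(x)-H_i(x')|_i .\tag{4}$$

Our analysis uses only (3). To allow for other starting vectors, we admit any functions $\rho_i\ge0$ in (3), and call (4) the *standard choice*.

In the mathematical model, the counter $k$ advances whenever values are offered, and $x_i^k$ is the latest value offered by $P_i$. Let $J_k$ be the set of processors which make an offer at step $k$. Let $J'_k\subseteq J_k$ consist of those which thereby finish a sweep. The state of $P_i$ is a triple $(y_i^k,z_i^k,p_i^k)\in X_i\times X_i\times X$, initially $(x_i^0,x_i^0,x^0)$.

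For $i\in J_k$, processor $P_i$ uses a vector $\tilde x$, which may depend on $i$ and $k$, with

$$\tilde x_j\in\{x_j^{s(k)},\dots,x_j^k\},\qquad j=1,\dots,b.\tag{5}$$

It obtains some $\dot z_i$ satisfying (3) with $z_i=z_i^k$ and $p=p_i^k$. Then

$$x_i^{k+1}=\tfrac12(y_i^k+\dot z_i)\quad(i\in J_k),\qquad (y_i^{k+1},z_i^{k+1},p_i^{k+1})=(x_i^{k+1},\dot z_i,\tilde x)\quad(i\in J'_k).\tag{6}$$

All other quantities remain unchanged. We make the customary assumptions

$$0\le s(k)\le k,\qquad \lim_{k\to\infty}s(k)=\infty,\qquad \text{each $i$ belongs to infinitely many }J_k'.\tag{7}$$

Rates are expressed in *macro-iterations*. Put $k_0=0$. Given $k_m$, let $q_m\ge k_m$ be the first index such that $s(k)\ge k_m$ for all $k\ge q_m$. Let $k_{m+1}$ be the first index such that $J'_{q_m}\cup\dots\cup J'_{k_{m+1}-1}=\{1,\dots,b\}$. With exact evaluation of an $\alpha$-contraction and no averaging, the classical bound is a factor $\alpha$ per macro-iteration.

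**Remark 2.** We use (5) only through the inequality $\|\tilde x-x^*\|\le\max_{s(k)\le l\le k}\|x^l-x^*\|$. If $\|\cdot\|$ is an entrywise weighted maximum norm, the entries of $\tilde x_j$ may therefore come from different offers. Partial updates are thus covered in that case.

## 3. Convergence results

**Definition 1.** The operator $H$ satisfies the *Harnack condition* with constants $\alpha\in[0,1)$ and $\gamma>0$ if

$$\big\|\tfrac12\big(H_i(x)+H_i(x')\big)+d-x_i^*\big\|_i\le\alpha\max\{\|x-x^*\|,\|x'-x^*\|\}\tag{8}$$

for all $i$, all $x,x'\in X$ and all $d\in X_i$ with $|d|_i\le\gamma\rho_i(x,x')$.

For $x=x'$ and $d=0$, this is the usual contraction hypothesis with respect to $x^*$. For the standard choice, it says in addition that the midpoint of two images satisfies the contraction bound with a margin proportional to their distance.

The name comes from the following observation. Suppose that two harmonic functions are bounded above by $t$ and that their mean is close to $t$ at an interior point. By Harnack's inequality, both are then close to $t$, and hence to each other, on a whole interior region.

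Inner errors are caused by changes of the local problem, and these same changes create the margin in (8). To balance the two, we attach to a state $(y,z,p)$ of $P_i$ the number

$$V_i(y,z,p)=\max\Big\{\big\|\tfrac32y-\tfrac12H_i(p)+e-x_i^*\big\|_i\;:\;|e|_i\le\gamma\,|z-H_i(p)|_i\Big\}.$$

**Lemma 1.** *Assume (8) and*

$$\eta\le\frac{2\gamma}{3+4\gamma}.\tag{9}$$

*Let $\|p-x^*\|\le t$ and $\|\tilde x-x^*\|\le t$. Let $\dot z$ satisfy (3) with $z_i=z$, and put $\dot y=(y+\dot z)/2$ and $V=V_i(y,z,p)$. Then*

$$V_i(\dot y,\dot z,\tilde x)\le\frac{V+\alpha t}{2},\qquad \|\dot y-x_i^*\|_i\le\frac{V+2\alpha t}{3}.$$

**Proof.** We may assume $x^*=0$. Put

$$u=H_i(p),\quad \dot u=H_i(\tilde x),\quad d=z-u,\quad \dot d=\dot z-\dot u,\quad g=\tfrac32y-\tfrac12u,\quad \dot g=\tfrac32\dot y-\tfrac12\dot u.$$

Substituting $\dot y=(y+\dot u+\dot d)/2$ gives

$$\dot g=\tfrac12g+\tfrac14(u+\dot u)+\tfrac34\dot d .$$

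Let $|e|_i\le\gamma|\dot d|_i$ and put $f=\frac32\dot d+2e$. By (3) and (9),

$$|f|_i\le(\tfrac32+2\gamma)|\dot d|_i\le\gamma|d|_i+\gamma\rho_i(\tilde x,p).$$

Hence $f=f_1+f_2$, where $f_1,f_2$ are multiples of $f$ with $|f_1|_i\le\gamma|d|_i$ and $|f_2|_i\le\gamma\rho_i(\tilde x,p)$. Now

$$\dot g+e=\tfrac12(g+f_1)+\tfrac12\big(\tfrac12(u+\dot u)+f_2\big).$$

The first bracket has seminorm at most $V$ by definition, and the second at most $\alpha t$ by (8). This proves the first inequality. The second follows from $\dot y=(\dot u+2\dot g)/3$, $\|\dot u\|_i\le\alpha t$ and $\|\dot g\|_i\le(V+\alpha t)/2$. □

**Theorem 1.** *Assume that $H$ satisfies the Harnack condition (8) and that $\eta$ satisfies (9). Then every iteration given by (3) and (5)–(7) satisfies*

$$\|x^k-x^*\|\le\Big(\frac{1+\alpha}{2}\Big)^m t_0\qquad\text{for all }k\ge k_{2m},$$

*where $t_0=\max\{\|x^0-x^*\|,\ \max_iV_i(x_i^0,x_i^0,x^0)\}$.*

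**Proof.** Put $t_m=((1+\alpha)/2)^mt_0$ and $V_i^k=V_i(y_i^k,z_i^k,p_i^k)$. We show that

$$\|x^k-x^*\|\le t_m\quad\text{and}\quad V_i^k\le t_m\qquad\text{for all $i$ and all }k\ge k_{2m}.\tag{10}$$

By induction on $k$, (5) and Lemma 1 show that $\|x^k-x^*\|$, $V_i^k$ and $\|p_i^k-x^*\|$ never exceed $t_0$. This is the case $m=0$.

Assume (10) for some $m$. Every vector $\tilde x$ used at a step $k\ge q_{2m}$ satisfies $\|\tilde x-x^*\|\le t_m$. Each processor finishes a sweep at a step in $[q_{2m},k_{2m+1})$. Hence $\|p_i^k-x^*\|\le t_m$ for all $k\ge k_{2m+1}$.

Lemma 1 therefore applies with $t=t_m$ and $V\le t_m$ at all steps $k\ge k_{2m+1}$. Every state created at such a step has $V_i\le t_{m+1}$. Every value offered has error at most $(1+2\alpha)t_m/3\le t_{m+1}$. Since each processor finishes a sweep at a step in $[k_{2m+1},k_{2m+2})$, we obtain (10) for $m+1$. □

As $\alpha\to1$, this bound needs asymptotically four times as many macro-iterations as the classical bound for exact evaluation. We next examine whether the hypothesis and the modified algorithm are really needed.

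**Theorem 2.** *Let $\eta\in(0,1)$ and $\alpha\in[0,1)$.*

(i) *Let $a_0,a_1,\dots$ be absolutely summable real weights with sum $1$, and fix $i$. Suppose that*

$$\limsup_{k\to\infty}\Big\|\sum_{l=0}^ka_lz^{k-l}-x_i^*\Big\|_i\le\alpha\sup_k\|p^k-x^*\|$$

*for all sequences $p^k\in X$, $z^k\in X_i$ with $|z^k-H_i(p^k)|_i\le\eta|z^{k-1}-H_i(p^k)|_i$, $k\ge1$. Then $H_i$ satisfies (8) with the standard choice (4) and $\gamma=\eta/(1+\eta)$.*

(ii) *Let $H$ be the block Jacobi operator for $Ax=0$, where $A$ is the symmetric M-matrix with blocks*

$$A_{11}=A_{22}=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad A_{12}=A_{21}=-\frac\alpha2\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

*There is a linear inner step which reduces the energy norm of the inner error by the factor $\eta$ and has the following property. If $\alpha(1+e^{-4/\eta})>1$, then for every $\omega\in(0,1]$ the relaxed method $x_i\leftarrow x_i+\omega(\dot z_i-x_i)$, with the inner step started at $x_i$, has an unbounded asynchronous run satisfying (7).*

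**Proof.** (i) Let $\rho=|H_i(x)-H_i(x')|_i$ and $|d|_i\le\eta\rho/(1+\eta)$. Let $p^k$ alternate between $x$ and $x'$, and put $z^k=H_i(p^k)+d$. These sequences are admissible, because

$$\eta|z^{k-1}-H_i(p^k)|_i\ge\eta(\rho-|d|_i)\ge|d|_i .$$

The mean of two consecutive weighted sums tends to $\frac12(H_i(x)+H_i(x'))+d$. The triangle inequality gives (8).

(ii) Identify $\mathbb R^2$ with $\mathbb C$ by $(1,1)\mapsto1$ and $(1,-1)/\sqrt3\mapsto\mathrm i$. The energy norm becomes a multiple of the modulus, and $H_1(x)=\alpha\operatorname{Re}x_2$, $H_2(x)=\alpha\operatorname{Re}x_1$. Let the inner step multiply the inner error by $\mathrm i\eta$. If both processors start from the same value and follow the same schedule, their common iterate obeys

$$\xi^{k+1}=\lambda\xi^k+(1-\lambda)\,\alpha\operatorname{Re}\xi^{s(k)},\qquad\lambda=1-\omega+\mathrm i\omega\eta .$$

Write $\lambda=re^{\mathrm i\beta}$, with $r<1$ and $0<\beta\le\pi/2$. The function $\log r+\beta/\eta$ of $\omega$ vanishes at $0$ and has derivative $\omega(1+\eta^2)/r^2\ge0$. Thus $r\ge e^{-\beta/\eta}$. Choose an integer $n$ with $n\beta\in[3\pi/4,5\pi/4]$. Then

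$$-2\operatorname{Re}\lambda^n\ge\sqrt2\,e^{-5\pi/(4\eta)}>e^{-4/\eta}.$$

Suppose that two earlier iterates have real parts $a_+\ge a$ and $a_-\le-a$, where $a>0$. Reading the second one sufficiently often brings $\xi^k$ arbitrarily close to $\alpha a_-$. Reading the first one $n$ times then gives a real part arbitrarily close to

$$\alpha a_+-\alpha(a_+-a_-)\operatorname{Re}\lambda^n>\alpha(1+e^{-4/\eta})\,a .$$

The same can be done with the signs exchanged. This yields a new pair for which $a$ has been multiplied by $\alpha(1+e^{-4/\eta})>1$. We repeat the procedure with the new pair, so (7) holds.

To obtain a first pair, take $\xi^0=\mathrm i$ and read $\xi^0$ repeatedly. Then $\xi^k=\mathrm i\lambda^k$, and the real parts take both signs. □

By Lemma 1, the weights $a_l=2^{-l-1}$ have the property in (i) whenever (8) and (9) hold for the standard choice. So if any weights have this property at tolerance $\eta$, those of Algorithm 2 have it at tolerance $2\eta/(3+7\eta)\ge\eta/5$.

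## 4. Application to systems of equations

Let $X=\mathbb R^n$, the blocks being given by index sets $I_1,\dots,I_b$. Absolute values and inequalities are understood entrywise, and $[x]_l$ is the $l$th entry of $x$. For a vector $v>0$ we take $\|x\|=\max_l|[x]_l|/[v]_l$. The inner error is measured in the unweighted norm $|\cdot|_i=\|\cdot\|_\infty$, so the processors need not know $v$.

**Theorem 3.** *Let $H$ be continuously differentiable with $|H'(x)|v\le\alpha v$ for all $x$, where $\alpha<1$. Assume that there are $\theta\in(0,1]$ and numbers $L_{im}\ge0$ such that*

$$\theta L_{im}\le|H'(x)_{lm}|\le L_{im}\qquad\text{for all }x,\ i,\ m\text{ and all }l\in I_i.\tag{11}$$

*Then (8) holds with the standard choice and $\gamma=\theta/2$. Hence the conclusion of Theorem 1 holds for Algorithm 2 with any tolerance $\eta\le\theta/5$ in (2).*

**Proof.** The operator is a contraction, so it has a fixed point $x^*$. Let $e=x-x^*$, $e'=x'-x^*$ and $t=\max\{\|e\|,\|e'\|\}$.

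By (11) and continuity, each entry of $H'$ either vanishes identically or has a constant sign $\sigma_{lm}$. In the first case put $\sigma_{lm}=1$. We have $H(x)-x^*=Pe$, where $P$ is the mean of $H'$ over the segment from $x^*$ to $x$. This matrix has the same signs, satisfies (11), and obeys $|P|v\le\alpha v$. For $l\in I_i$ and either sign,

$$\alpha t[v]_l\mp[Pe]_l\ \ge\ \sum_m|P_{lm}|\big(t[v]_m\mp\sigma_{lm}[e]_m\big)\ \ge\ \theta\sum_mL_{im}\big(t[v]_m\mp\sigma_{lm}[e]_m\big),$$

because the brackets are nonnegative. We add the corresponding inequality for $x'$. The sum of two nonnegative numbers is at least the modulus of their difference, so

$$2\alpha t[v]_l\mp[H(x)+H(x')-2x^*]_l\ \ge\ \theta\sum_mL_{im}\,|[x-x']_m|\ \ge\ \theta\,\|H_i(x)-H_i(x')\|_\infty .$$

This gives (8) with $\gamma=\theta/2$. Condition (9) reads $\eta\le\theta/(3+2\theta)$, and holds if $\eta\le\theta/5$. □

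For an affine operator $H(x)=Px+f$, suitable $v$ and $\alpha$ exist exactly when $\rho(|P|)<1$. This is the Chazan–Miranker condition, which is already necessary for exact evaluation [7]. Hypothesis (11) then asks only that every column of a block row of $P$ be either zero or free of zeros. No sign pattern is required.

In the example of Theorem 2(ii) we have $\theta=1$. A reduction by $1/10$ in the energy norm of $A_{11}$ implies a reduction by $1/5$ in the maximum norm. So with $\eta=1/10$, Algorithm 2 converges for every $\alpha<1$, while every relaxed method fails for $\alpha$ close to $1$.

**Corollary 1.** *Consider $Ax+\Phi(x)=f$. Let $A$ be a nonsingular M-matrix with irreducible diagonal blocks, and let $\Phi$ be a continuously differentiable diagonal mapping with $0\le\Phi'\le\Lambda I$. Let $H_i(x)$ be the solution $u$ of*

$$A_{ii}u+\Phi_i(u)=f_i-\sum_{j\ne i}A_{ij}x_j .$$

*Then Theorem 3 applies with*

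$$\theta=\min_i\min_{l,m,r}\frac{((A_{ii}+\Lambda I)^{-1})_{lr}}{(A_{ii}^{-1})_{mr}}>0$$

*and with any $\alpha<1$ which exceeds the spectral radius of the block Jacobi matrix of $A$.*

**Proof.** The local problems are uniquely solvable [23], and $H$ is continuously differentiable by the implicit function theorem. The diagonal blocks of $H'$ vanish. The other blocks are $(A_{ii}+D)^{-1}|A_{ij}|$ with a diagonal matrix $0\le D\le\Lambda I$.

Since $A_{ii}$ is an irreducible nonsingular M-matrix,

$$0<(A_{ii}+\Lambda I)^{-1}\le(A_{ii}+D)^{-1}\le A_{ii}^{-1}.$$

Thus $0\le H'\le P$, where $P$ is the block Jacobi matrix. Moreover, (11) holds with $L_{im}=\max_{l\in I_i}P_{lm}$. Finally $\rho(P)<1$, and for $\alpha>\rho(P)$ the vector $v=(\alpha I-P)^{-1}(1,\dots,1)^T$ is positive and satisfies $Pv\le\alpha v$. □

The tolerance in Corollary 1 depends only on the diagonal blocks and on $\Lambda$, however close $A$ is to being singular. For discretized differential equations, $\theta$ deteriorates as the local meshes are refined. We now show that overlap removes this dependence.

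## 5. Application to overlapping Schwarz methods

We consider $-\operatorname{div}(a\nabla u)+\phi(u)=f$ on the unit cube of $\mathbb R^\nu$, $\nu\in\{2,3\}$, with zero Dirichlet data. The matrix $a$ is symmetric, uniformly positive definite and Lipschitz continuous. The function $\phi$ is nondecreasing and Lipschitz continuous, and $f\in L^2$.

We divide the cube into $b=N^\nu$ congruent cubes $Q_i$ and take their side as the unit of length. The problem becomes

$$-\operatorname{div}(a\nabla u)+N^{-2}\phi(u)=N^{-2}f\quad\text{in }\Omega=(0,N)^\nu,\qquad u=0\quad\text{on }\partial\Omega .$$

Fix a relative overlap $\delta\in(0,1/2)$. Let $Q_i^r$ be the set of points of $\Omega$ at maximum norm distance less than $r$ from $Q_i$, and put

$$\omega_i=Q_i^{\delta/2},\qquad\omega_i'=Q_i^{3\delta/4},\qquad\Omega_i=Q_i^\delta .$$

Let $\chi_i\ge0$ be a smooth partition of unity on $\Omega$, with $\chi_i=0$ outside $Q_i^{\delta/4}$ and with derivatives bounded independently of $i$ and $N$. We write $j\sim i$ if $j\neq i$ and $Q_j$ touches $Q_i$. We call $i$ a *boundary index* if $Q_i$ touches $\partial\Omega$, and an *interior index* otherwise.

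Let $S_h$ be the space of continuous Lagrange elements of a fixed degree on a shape regular simplicial mesh, such that each $\Omega_i$ is a union of elements. Here $h\le\delta/4$ is the largest element diameter, measured relative to the side of $Q_i$. Let $\Pi$ be nodal interpolation, and let $u^*\in S_h\cap H_0^1(\Omega)$ be the Galerkin solution. The stiffness matrix need not be an M-matrix.

Let $X_i$ consist of the finite element functions on $\Omega_i$ which vanish on $\partial\Omega$. Define $H_i(x)\in X_i$ as the Galerkin solution on $\Omega_i$ with boundary values $\Pi(\sum_j\chi_jx_j)$. This is the restricted additive Schwarz operator with a smooth partition of unity. It has the fixed point $x_i^*=u^*|_{\Omega_i}$.

In both algorithms, the inner iteration starts from the processor's current view of the solution,

$$\hat z_i=\Pi\Big(\chi_iz_i+\sum_{j\sim i}\chi_j\tilde x_j\Big)\Big|_{\Omega_i}.$$

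This function has the correct boundary values, and the inner iterates keep them. We call $\dot z_i$ precise enough if

$$\|\nabla(\dot z_i-H_i(\tilde x))\|_{L^2(\Omega_i)}\le\eta\,\|\nabla(\hat z_i-H_i(\tilde x))\|_{L^2(\Omega_i)}.\tag{12}$$

In this section, $c$ and $C$ denote positive constants depending only on the *data*. By this we mean $\nu$, $\delta$, the bounds for the $\chi_i$, the degree, the shape regularity, the bounds for $a$ on the unit cube, and the Lipschitz constant of $\phi$.

**Theorem 4.** *There are positive constants $h_0,\eta_0,\kappa,C$, depending only on the data, such that the following holds for every $N$ and every $h\le h_0$.*

(i) *Every iteration (5)–(7) whose inner results satisfy (12) with $\eta\le\eta_0$ obeys*

$$\max_i\|x_i^k-u^*\|_{H^1(\omega_i)}\le C(1-\kappa N^{-2})^m\max_i\|x_i^0-u^*\|_{H^1(\Omega_i)}\qquad\text{for }k\ge k_{2m}.$$

(ii) *If $\phi=0$, $f=0$ and $CN^{-2}\le\eta<1$, then Algorithm 1 has a nonconvergent run with bounded delays in which all inner results satisfy (12).*

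We need some preparation. For a sufficiently large constant $\mu$, the function $w(\xi)=1+e^\mu-e^{\mu\xi_1/N}$ satisfies

$$1\le w\le C,\qquad|\nabla w|\le C,\qquad|\nabla^2w|\le CN^{-2},\qquad N^{-2}\le-\operatorname{div}(a\nabla w)\le CN^{-2}.$$

Indeed, the derivatives of $a$ are $O(1/N)$, so the term containing $\mu^2a_{11}$ dominates. Standard interpolation and inverse estimates [4,22] give

$$\|w-\Pi w\|_{H^1(\Omega_i)}\le ChN^{-2},\qquad\|\psi v-\Pi(\psi v)\|_{H^1(T)}\le Ch\|v\|_{H^1(T)}.\tag{13}$$

Here $T$ is any element, $v\in S_h$, and $\psi$ is a smooth function whose derivatives are bounded in terms of the data.

Let $\mathcal L=-\operatorname{div}(a\nabla\,\cdot)+q$ on $\Omega_i$, where $q$ is measurable and $0\le q\le N^{-2}\operatorname{Lip}\phi$. Let $B$ be its bilinear form. Then $N^{-2}\le\mathcal Lw\le CN^{-2}$. For $g\in H^1(\Omega_i)$, let $Eg$ be the solution of $\mathcal Lu=0$ with $u=g$ on $\partial\Omega_i$. By the maximum principle, $E$ preserves order.

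**Lemma 2.** *The following estimates hold uniformly in $q$.*

(i) *If $g$ vanishes on $\partial\Omega\cap\partial\Omega_i$, then $\sup_{\omega_i'}|Eg|+\|Eg\|_{H^1(\Omega_i)}\le C\|g\|_{H^1(\Omega_i)}$. Moreover, $0\le w-Ew\le CN^{-2}$.*

(ii) *Let $i$ be an interior index. Then $\sup_{\omega_i'}Eg\le C\inf_{\omega_i}Eg$ for $g\ge0$. On $\omega_i$ we have $w-Ew\ge cN^{-2}$, and $E\chi_j\ge c$ for all $j\sim i$.*

(iii) *Let $i$ be a boundary index. If $g\ge0$, and $g\ge1$ on $\partial\Omega\cap\partial\Omega_i$, then $Eg\ge c$ on $\omega_i$.*

(iv) *Let $g\in X_i$, $\sigma\in L^2(\Omega_i)$ and $R=\|g\|_{H^1(\Omega_i)}+\|\sigma\|_{L^2(\Omega_i)}$. Let $u$ and $u_h$ be the exact and the Galerkin solution of $\mathcal Lu=\sigma$ with boundary values $g$. Then*

$$\|u_h\|_{H^1(\Omega_i)}\le CR,\qquad\|u-u_h\|_{H^1(\omega_i)}\le C\sqrt h\,R .$$

**Proof.** We use the energy estimate, the global and local maximum bounds, Harnack's inequality and the Hölder estimate up to the boundary [15, Theorems 8.16, 8.17, 8.20, 8.25, 8.29]. Their constants are uniform, because the boxes $\Omega_i$ have only finitely many shapes.

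(i) The first statement follows from the energy estimate and the local maximum bound. The latter applies because a ball of radius less than $\delta/4$ centred in $\omega_i'$ meets $\partial\Omega_i$ only in $\partial\Omega$. The function $w-Ew$ has zero boundary values and right-hand side $\mathcal Lw$, which gives the second statement.

(ii) The first statement is Harnack's inequality. For $\xi_0\in\omega_i$, the function $\psi=cN^{-2}(\delta^2/4-|\xi-\xi_0|^2)$ satisfies $\mathcal L\psi\le N^{-2}$ on the ball of radius $\delta/2$ about $\xi_0$, if $c$ is small. Comparison on this ball gives the lower bound for $w-Ew$.

Let $Q_j=Q_i+n$ with $n\in\{-1,0,1\}^\nu$. The centre of $Q_i$, shifted by $(\frac12+\delta)n$, is a point of $\partial\Omega_i$ where $\chi_j=1$. By the Hölder estimate, $E\chi_j\ge1/2$ at some point at distance at least $c$ from $\partial\Omega_i$. Harnack's inequality gives $E\chi_j\ge c$ on $\omega_i$.

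(iii) Let $\zeta$ be a smooth cutoff with $0\le\zeta\le1$, $\zeta=1$ on $\omega_i$ and $\zeta=0$ on $\Omega\setminus\omega_i'$. Then $Eg\ge E\zeta$. By the Hölder estimate, $E\zeta\ge1/2$ within a fixed distance of $\partial\Omega\cap\partial\omega_i$. The other points of $\omega_i$ have distance at least $c$ from $\partial\Omega_i$, and Harnack's inequality applies to them.

(iv) On a box, a function $\psi\in H_0^1$ with $\mathcal L\psi\in L^2$ satisfies $\|\psi\|_{H^2}\le C\|\mathcal L\psi\|_{L^2}$ [18, Chapter 3]. The energy estimate bounds $u$ and $u_h$ by $CR$ in $H^1(\Omega_i)$. For $e=u-u_h\in H^1_0(\Omega_i)$, duality then gives $\|e\|_{L^2}\le ChR$.

Take $\zeta$ as in (iii). We have $\zeta^2u\in H_0^1(\Omega_i)$ and $\|\mathcal L(\zeta^2u)\|_{L^2}\le CR$, so $\|\zeta^2u\|_{H^2}\le CR$. Together with (13), this shows that the discrete test function $\psi=\Pi(\zeta^2u)-\Pi(\zeta^2u_h)$ satisfies $\|\zeta^2e-\psi\|_{H^1}\le ChR$. By Galerkin orthogonality,

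$$B(\zeta e,\zeta e)=B(e,\zeta^2e-\psi)+\int e^2\,a\nabla\zeta\cdot\nabla\zeta\le ChR^2.\qquad\square$$

We now construct the seminorms. Let $M\ge1$ and $\varepsilon\in(0,1]$ be constants to be chosen. A function in $H^1(\omega_i)$ is called *admissible with size* $s\ge0$ if it can be written as $u+e$, where

$$s\le u\le2w,\qquad\|u\|_{H^1(\omega_i)}\le Ms,\qquad e=0\text{ on }\partial\Omega\cap\partial\omega_i,\qquad\|e\|_{H^1(\omega_i)}\le\varepsilon s.\tag{14}$$

The admissible functions form a convex set, and all sizes are at most $2\max w\le C$. Put

$$\mathcal B_i=\{v\in X_i:\ w-v\text{ and }w+v\text{ are admissible on }\omega_i\}.$$

This set replaces the order interval $|v|\le w$. Unlike that interval, it tolerates perturbations which are small only in $H^1$.

**Lemma 3.** *One can choose $M\ge\max_i\|w\|_{H^1(\omega_i)}$, $\varepsilon$ and $h_0$, depending only on the data, such that the following holds for $h\le h_0$. Let $t>0$ and $v_j=(x_j-x_j^*)/t\in\mathcal B_j$ for all $j$, and put $v=(H_i(x)-x_i^*)/t$. Then for each sign, $w\mp v$ has a decomposition (14) with*

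$$s\ge cN^{-2},\qquad\|e\|_{H^1(\omega_i)}\le\tfrac12\varepsilon s,\qquad\|w\mp v\|_{H^1(\Omega_i)}+\sum_{j\sim i}\|w\mp v_j\|_{H^1(\omega_j)}\le Cs.\tag{15}$$

**Proof.** Let $q$ be $N^{-2}$ times the difference quotient of $\phi$ between $H_i(x)$ and $u^*$, with $q=0$ where they agree. Then $v$ is the Galerkin solution of $\mathcal Lv=0$ with boundary values $\Pi g$, where $g=\sum_{j\sim i}\chi_jv_j$. With $q$ fixed this problem is linear, and the sets $\mathcal B_j$ are symmetric. It therefore suffices to treat $w-v$.

Let $w-v_j=u_j+e_j$ be decompositions (14) with sizes $s_j$. Put

$$S=N^{-2}+\sum_{j\sim i}s_j,\qquad u=w-Eg,\qquad e=Eg-v.$$

Then $w-v=u+e$, and $e$ vanishes on $\partial\Omega$.

*Choice of $\varepsilon$.* On $\Omega_i$ we have $w-g=g_1+g_2$, where

$$g_1=\chi_iw+\sum_{j\sim i}\chi_ju_j,\qquad g_2=\sum_{j\sim i}\chi_je_j .$$

Hence $u=U+Eg_2$ with $U=(w-Ew)+Eg_1\ge0$. Define $s=\frac12\inf_{\omega_i}U$. We claim that

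$$s\ge cS,\qquad\sup_{\omega_i'}U\le Cs,\tag{16}$$

with constants independent of $M$ and $\varepsilon$.

For an interior index, this follows from $g_1\ge\sum_{j\sim i}s_j\chi_j$ and Lemma 2(i), (ii). For a boundary index, we have $0\le g_1\le2w$, and $g_1=w\ge1$ on $\partial\Omega$. Thus $s\ge c$ by Lemma 2(iii), while $S\le C$ and $U\le C$. This proves (16).

By Lemma 2(i), $|Eg_2|\le C\varepsilon S$ on $\omega_i'$. We fix $\varepsilon$ so small that this is at most $s$. Then $u\ge s$ on $\omega_i$ and $|u|\le Cs$ on $\omega_i'$. The same argument for the opposite sign gives $w+Eg\ge0$ on $\omega_i$, that is, $u\le2w$.

*Choice of $M$.* For an interior index, Caccioppoli's inequality for the equation $\mathcal Lu=\mathcal Lw$ gives

$$\|u\|_{H^1(\omega_i)}\le C\big(\|u\|_{L^2(\omega_i')}+N^{-2}\big)\le Cs .$$

For a boundary index we apply it to $Eg$, which vanishes on $\partial\Omega$ and is bounded by $C$ on $\omega_i'$. This gives $\|u\|_{H^1(\omega_i)}\le C\le Cs$.

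No constant so far depends on $M$. We may therefore fix $M$ so that $\|u\|_{H^1(\omega_i)}\le Ms$ and $M\ge\|w\|_{H^1(\omega_i)}$ for all $i$. From now on constants may depend on $M$. In particular,

$$\|w-v_j\|_{H^1(\omega_j)}\le(M+1)s_j\le Cs\qquad(j\sim i).$$

*Choice of $h_0$.* It remains to prove

$$\|e\|_{H^1(\omega_i)}\le C\sqrt h\,s,\qquad\|w-v\|_{H^1(\Omega_i)}\le Cs,\tag{17}$$

for we can then require $C\sqrt{h_0}\le\varepsilon/2$. Note that every element on which $\chi_j\not\equiv0$ lies in $\overline{\omega_j}$.

For a boundary index, we have $\|g\|_{H^1(\Omega_i)}\le C$, and (13) gives $\|g-\Pi g\|_{H^1(\Omega_i)}\le Ch$. Since $s\ge c$, (17) follows from Lemma 2(i), (iv).

For an interior index, put $g_0=\sum_{j\sim i}\chi_j(w-v_j)$. It agrees with $w-g$ on $\partial\Omega_i$, and $\|g_0\|_{H^1(\Omega_i)}\le Cs$. Write $w-v_j=(\Pi w-v_j)+(w-\Pi w)$, where the last term vanishes at the nodes. By (13) and $N^{-2}\le Cs$,

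$$\|g_0-\Pi g_0\|_{H^1(\Omega_i)}\le Chs .$$

Let $\hat u$ and $\hat u_h$ be the exact and the Galerkin solution of $\mathcal L\hat u=\mathcal Lw$ with boundary values $\Pi g_0$. Then $u-\hat u=E(g_0-\Pi g_0)$. The discrete function $\Pi w-v-\hat u_h$ vanishes on $\partial\Omega_i$ and satisfies

$$B(\Pi w-v-\hat u_h,\psi)=B(\Pi w-w,\psi)$$

for all discrete test functions $\psi$. Consequently, both $u-\hat u$ and $(w-v)-\hat u_h$ are bounded by $Chs$ in $H^1(\Omega_i)$. Lemma 2(iv), with $R\le Cs$, now gives (17). □

**Proof of Theorem 4.** (i) The set $\mathcal B_i$ is convex and symmetric. It contains all $v\in X_i$ with $\|v\|_{H^1(\omega_i)}\le\varepsilon$, as one sees by taking $u=w$ and $s=1$. Its elements satisfy $\|v\|_{H^1(\omega_i)}\le C$. Its Minkowski functional $\|\cdot\|_i$ is therefore a seminorm which is uniformly equivalent to $\|\cdot\|_{H^1(\omega_i)}$. We put $|\cdot|_i=\|\cdot\|_{H^1(\Omega_i)}$ and

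$$\rho_i(x,x')=|H_i(x)-H_i(x')|_i+\sum_{j\sim i}\|x_j-H_i(x)\|_{H^1(\omega_j\cap\Omega_i)} .$$

We first verify (8). Let $t>\max\{\|x-x^*\|,\|x'-x^*\|\}$ and fix a sign. Lemma 3, applied to $x$ and to $x'$, gives decompositions $w\mp v=u+e$ and $w\mp v'=u'+e'$ with sizes $s$ and $s'$. Let $\bar u,\bar e,\bar s$ be their means.

Each term of $\rho_i(x,x')/t$ is the norm of a difference of two of the functions $w\mp v$, $w\mp v'$, $w\mp v_j$. Hence (15) gives $\rho_i(x,x')\le Ct\bar s$. We can thus fix $\gamma$, depending only on the data, such that $|d|_i\le\gamma\rho_i(x,x')$ implies $|d|_i/t\le\varepsilon\bar s/4$.

For such a $d$, put $r=\frac12(v+v')+d/t$. Then $|r|_i\le C$. Since $\bar s\ge cN^{-2}$, we can choose $\tau=c'N^{-2}\le1$, with $c'$ depending only on the data, such that $\tau|r|_i\le\varepsilon\bar s/4$. Now

$$w\mp(1+\tau)r=\bar u+(\bar e\mp d/t\mp\tau r)$$

is a decomposition (14) with size $\bar s$. This holds for both signs, so $(1+\tau)r\in\mathcal B_i$. Letting $t$ decrease to its lower bound, we obtain (8) with $\alpha=1/(1+\tau)$.

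Next we verify (3). For any $p\in X$,

$$\hat z_i-H_i(\tilde x)=\Pi\Big(\chi_i\big(z_i-H_i(p)\big)+\chi_i\big(H_i(p)-H_i(\tilde x)\big)+\sum_{j\sim i}\chi_j\big(\tilde x_j-H_i(\tilde x)\big)\Big).$$

By (13), its norm is at most $C(|z_i-H_i(p)|_i+\rho_i(\tilde x,p))$. Together with Poincaré's inequality, (12) therefore implies (3) with $C\eta$ in place of $\eta$. We choose $\eta_0$ so that $C\eta_0$ satisfies (9).

Theorem 1 now applies, and $(1+\alpha)/2\le1-\tau/4$. Finally, (15) gives $|H_i(x^0)-x_i^*|_i\le C\|x^0-x^*\|$. Hence $t_0\le C\max_i|x_i^0-x_i^*|_i$, which proves (i).

(ii) Let $K_i$ be the set of points of $Q_i$ at distance more than $\delta$ from $\partial Q_i$, and let $K=\bigcup_iK_i$. Let $W\in S_h\cap H_0^1(\Omega)$ minimize $\int_\Omega a\nabla W\cdot\nabla W$ subject to $\int_KW^2=1$, and let $\lambda$ be the minimum. Testing the Rayleigh quotient with the interpolant of $\prod_l\sin(\pi\xi_l/N)$ shows that $\lambda\le CN^{-2}$ for $N\ge C$. We may assume that $N$ is this large, by enlarging the constant in the statement.

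Take $x_i^0=W|_{\Omega_i}$ and put $r_i=W-H_i(x^0)$. This function vanishes on $\partial\Omega_i$. Since $\Omega_i\cap K=K_i$, it satisfies

$$\int_{\Omega_i}a\nabla r_i\cdot\nabla\psi=\lambda\int_{K_i}W\psi$$

for all discrete test functions $\psi$. Therefore $|r_i|_i\le CN^{-2}\|W\|_{L^2(K_i)}$.

Perform $n$ synchronous sweeps with exact inner results. By (8), $x_i^n\to0$ in $H^1(\omega_i)$ as $n\to\infty$. In the next sweep, let all processors read $x^0$ and return $\dot z_i=W|_{\Omega_i}$. The final inner error is $r_i$.

If $\|W\|_{L^2(K_i)}=0$, then $r_i=0$ and (12) holds. Otherwise, observe that the initial inner error vanishes on $\partial\Omega_i$ and equals $x_i^n-W+r_i$ on $K_i$. For $N\ge C$ and large $n$, Poincaré's inequality bounds its gradient from below by $c\|W\|_{L^2(K_i)}$. So (12) holds whenever $\eta\ge CN^{-2}$.

We have obtained $x^{n+1}=x^0$. Repeating the cycle gives a periodic run with delays at most $n$ which does not converge. □

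**Remark 3.** Suppose that the inner solver contracts in the energy norm with a factor independent of the mesh. For linear problems on nested quasi-uniform meshes, the multigrid V-cycle is the standard example [4]. By Theorem 4(i), a fixed number of cycles per sweep then suffices for every $N$ and every $h\le h_0$, and the results of any further cycles may be offered in averaged form. The factor $1-\kappa N^{-2}$ has the usual order for a one-level method. Coarse spaces are not treated here, and the constants depend on the relative overlap $\delta$.
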